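\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{An Elementary Characterization of Translation-Invariant Costs\\ with Affine Optimal Transport Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
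Explicit transport costs between location-scale distributions rest on the optimality of affine maps. Luo and Zhang characterized the translation-invariant costs for which all translates of a positive definite linear map with distinct eigenvalues are optimal. These costs are the sums of convex functions of the eigencoordinates, and a second optimal family that couples two coordinates makes the corresponding summands quadratic. We give a short, self-contained proof. The cyclical monotonicity inequalities are linear in the cost and hold for every translation, so they survive mollification, and the necessary condition then follows by differentiating a function of one variable twice. No duality theorem, regularity of potentials or distribution theory is used, and the characterization extends to all continuous costs.
\end{abstract}

\section{Introduction}

In domain adaptation, a classifier trained on one distribution has to be used on another, and optimal transport (OT) is a standard way to align the two~\cite{CFTR}. Matching individual samples is expensive. One can instead fit a finite mixture to each distribution and match the components, as Delon and Desolneux~\cite{DD} did for Gaussian mixtures and Dusson, Ehrlacher and Nouaime~\cite{DEN} did for more general ones. This is practical when the transport between two components is explicit. For Gaussians and the quadratic cost, for example, the optimal map is affine~\cite{DL}.

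Luo and Zhang~\cite{LZ} recently carried this approach over to a wider class of costs. Their metric and reduction theorems for mixtures adapt the arguments of~\cite{DD,DEN}. Their principal new theorem, \cite[Theorem~5.4]{LZ}, is the subject of this article. It determines the costs $h(x-y)$ for which positive definite affine maps remain optimal. Its sufficiency part is close to known results on coordinatewise monotone maps. In particular, Alfonsi and Jourdain~\cite{AJ} showed that the coordinatewise monotone coupling of two measures with a common copula is optimal for $\|x-y\|_q^p$ when $p=q$, and in general not otherwise.

The difficult part is necessity, and the only proof we know is the one in~\cite{LZ}. It obtains a potential from Kantorovich duality, differentiates it by Rademacher's theorem, and raises its regularity to $C^2$ outside an exceptional set. The resulting condition on $\nabla^2h$ is made global by Tonelli's theorem. It is then carried across the singularities of $h$ using the structure of distributions with finite support. We avoid all of these steps by smoothing the cost before anything is differentiated.

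This article contributes the following.
\begin{enumerate}
\item \textbf{Necessity without Potentials}: We observe that cyclical monotonicity for all translations passes from $h$ to its mollifications. The condition on the Hessian found in~\cite{LZ} then holds for each mollification at every point, by one differentiation along a shrinking cycle.
\item \textbf{Weaker Hypotheses}: The cost need only be continuous, the reference measure need only have a support with nonempty interior, and the exclusion of $A=[1]$ in dimension one is unnecessary.
\end{enumerate}

Section~2 fixes notation and proves two classical lemmas. Section~3 states and proves the characterization. Section~4, which is independent of the rest, records brief proofs of the metric and reduction identities for mixtures. Section~5 concludes.

\section{Preliminaries}

Let $\mu$ be a Borel probability measure on $\R^n$, and let $c:\R^n\times\R^n\to\R$ be continuous. We write $\Pi(\mu,\nu)$ for the set of transport plans with marginals $\mu$ and $\nu$. The cost of a plan is $C(\gamma):=\int c\,d\gamma$, whenever this integral is defined in $[-\infty,+\infty]$. The cost of a map $T$ is that of the plan $\gamma_T:=(\Id,T)_\#\mu$. The map is \emph{optimal} if its cost is defined and no plan in $\Pi(\mu,T_\#\mu)$ has smaller cost. A \emph{cycle} is a finite sequence $x_1,\dots,x_m$ with the convention $x_{m+1}=x_1$.

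\subsection{Cyclical monotonicity of optimal maps}

The first lemma is the usual exchange argument; see Gangbo and McCann~\cite{GM}.

\begin{lemma}[Cyclical monotonicity]\label{lem:cycle}
Let $T$ be a continuous optimal map of finite cost. Then every cycle $(x_k)$ in $\supp\mu$ satisfies
\[
\sum_{k=1}^m\bigl[c(x_k,Tx_{k+1})-c(x_k,Tx_k)\bigr]\geqslant0 .
\]
\end{lemma}

\begin{proof}
Let $\mu_k$ be $\mu$ conditioned on the ball $B(x_k,r)$, and put $\eta:=\frac1m\min_k\mu(B(x_k,r))>0$. Then $\eta\sum_k\mu_k\leqslant\mu$. Hence, with
\[
\sigma:=\sum_{k=1}^m\bigl[\mu_k\otimes T_\#\mu_{k+1}-(\Id,T)_\#\mu_k\bigr],
\]
the measure $\gamma_T+\eta\sigma$ is nonnegative. Both marginals of $\sigma$ vanish, so optimality gives $\int c\,d\sigma\geqslant0$. Let $r\to0$ and use the continuity of $c$ and $T$.
\end{proof}

\subsection{Cyclically monotone matrices}

The second lemma is the linear case of Rockafellar's theorem~\cite{R}. The proof through the numerical range goes back to Asplund~\cite{A}.

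\begin{lemma}[Symmetry from cycles]\label{lem:matrix}
Let $M\in\R^{n\times n}$ satisfy $\sum_k v_k^\tp M(v_k-v_{k+1})\geqslant0$ for every cycle $(v_k)$ in $\R^n$. Then $M$ is symmetric and positive semidefinite.
\end{lemma}

\begin{proof}
Let $\zeta\in\mathbb{C}^n$ and $q:=\bar\zeta^{\,\tp}M\zeta$. For $m\geqslant3$ and $\omega:=e^{\pm2\pi\mathrm{i}/m}$, take $v_k:=\omega^k\zeta+\bar\omega^k\bar\zeta$. Since $\sum_{k=1}^m\omega^{2k}=0$, the hypothesis reads $2m\re[(1-\omega)q]\geqslant0$. The two choices of sign give
\[
|\im q|\leqslant\tan(\pi/m)\,\re q .
\]
Thus $\re q\geqslant0$, and letting $m\to\infty$ gives $\im q=0$. As $\zeta$ is arbitrary, the real matrix $M$ is Hermitian and positive semidefinite.
\end{proof}

\section{Costs admitting affine optimal maps}

In this section $c(x,y)=h(x-y)$ and $T_{A,b}(x):=Ax+b$. We abbreviate ``symmetric positive definite'' to SPD.

\begin{definition}[Admissible matrix]
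An SPD matrix $A$ is \emph{admissible} if, for every $b\in\R^n$, the map $T_{A,b}$ is optimal and has finite cost.
\end{definition}

The following theorem contains \cite[Theorem~5.4]{LZ}. The hypotheses are compared in Remark~\ref{rem:compare}.

\begin{theorem}[Characterization of costs]\label{thm:main}
Let $h:\R^n\to\R$ be continuous, let $\supp\mu$ have an interior point, and let $Q$ be an orthogonal matrix.
\begin{itemize}
\item[\textbf{(i)}] \textbf{Necessity}: Suppose that $Q$ diagonalizes an admissible matrix $A$ with distinct eigenvalues. Then
\begin{equation}\label{eq:sep}
h(z)=\sum_{i=1}^n c_i\bigl((Q^\tp z)_i\bigr),\qquad z\in\R^n,
\end{equation}
with convex functions $c_i:\R\to\R$; in particular, $h$ is convex. If moreover $n\geqslant2$ and $h$ is $C^2$ outside a finite set, then every $c_i$ belongs to $C^2(\R)$.

\item[\textbf{(ii)}] \textbf{Sufficiency}: Suppose that \eqref{eq:sep} holds with convex $c_i$. Let $A$ be any SPD matrix diagonalized by $Q$, and let $b\in\R^n$. Then $T_{A,b}$ is optimal whenever its cost is defined. If this cost is finite and every $c_i$ is strictly convex, then $T_{A,b}$ induces the only optimal plan.

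\item[\textbf{(iii)}] \textbf{Cross-Coupling}: In the situation of (i), let $\bar A$ be another admissible matrix, with $(Q^\tp\bar AQ)_{ij}\neq0$ for some $i\neq j$. Then $c_i''\equiv c_j''\equiv\kappa$ for a constant $\kappa\geqslant0$.
\end{itemize}
\end{theorem}

\begin{proof}
The change of variables $(x,y)\mapsto(Q^\tp x,Q^\tp y)$ reduces all three parts to the case $Q=I$ and $A=\diag(a_1,\dots,a_n)$, with $a_i>0$. Let $h^\delta:=h*\rho_\delta$, where $\rho_\delta$ is a smooth probability density supported in $B(0,\delta)$. Then $h^\delta$ is smooth, and $h^\delta\to h$ pointwise as $\delta\to0$.

\medskip\noindent
\textbf{Step 1: The Hessian of the Mollified Cost.}\\
We claim that, for every admissible matrix $L$, every $\delta>0$ and every $z\in\R^n$,
\begin{equation}\label{eq:key}
\nabla^2h^\delta(z)\,L\quad\text{is symmetric and positive semidefinite.}
\end{equation}
By Lemma~\ref{lem:cycle}, the inequality
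\begin{equation}\label{eq:cycle}
\sum_k\bigl[f(x_k-Lx_{k+1}-b)-f(x_k-Lx_k-b)\bigr]\geqslant0
\end{equation}
holds with $f=h$, for every cycle in $\supp\mu$ and every $b\in\R^n$. Replacing $b$ by $b+y$ and integrating against $\rho_\delta(y)\,dy$ shows that it also holds with $f=h^\delta$.

Fix an interior point $p$ of $\supp\mu$ and a cycle $(v_k)$ in $\R^n$. In \eqref{eq:cycle} take $f=h^\delta$, $x_k=p+\varepsilon v_k$ and $b=p-Lp-z$. The left-hand side becomes
\[
g(\varepsilon):=\sum_k\Bigl[h^\delta\bigl(z+\varepsilon(v_k-Lv_{k+1})\bigr)-h^\delta\bigl(z+\varepsilon(v_k-Lv_k)\bigr)\Bigr].
\]
This function vanishes at $0$ and is nonnegative near $0$. Therefore, with $H:=\nabla^2h^\delta(z)$,
\[
0\leqslant g''(0)=2\sum_k v_k^\tp HL\,(v_k-v_{k+1}),
\]
because the terms $v_k^\tp Hv_k$ and $(Lv_k)^\tp H(Lv_k)$ cancel around the cycle. Lemma~\ref{lem:matrix} now gives \eqref{eq:key}.

\medskip\noindent
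\textbf{Step 2: Necessity.}\\
For $L=A$, \eqref{eq:key} gives $H_{ij}a_j=H_{ij}a_i$ and $H_{ii}a_i\geqslant0$. The $a_i$ are distinct and positive, so $\nabla^2h^\delta$ is everywhere diagonal with nonnegative entries. Hence, with $e_1,\dots,e_n$ the standard basis,
\[
h^\delta(z)=\sum_{i=1}^n c_i^\delta(z_i),\qquad c_i^\delta(t):=h^\delta(te_i)-\tfrac{n-1}{n}\,h^\delta(0),
\]
and each $c_i^\delta$ is convex. Letting $\delta\to0$ gives \eqref{eq:sep}, with the convex functions $c_i(t):=h(te_i)-\frac{n-1}{n}h(0)$.

If $n\geqslant2$ and $h$ is $C^2$ outside a finite set, choose a line parallel to $e_i$ that misses this set. On that line $h(z)$ equals $c_i(z_i)$ plus a constant, so $c_i\in C^2(\R)$.

\medskip\noindent
\textbf{Step 3: Sufficiency and Uniqueness.}\\
Write $T:=T_{A,b}$, let $c_i'$ be the right derivative of $c_i$, and put $\psi(x):=\sum_i\int_0^{x_i}c_i'(s-a_is-b_i)\,ds$. For all $x,y\in\R^n$,
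\begin{equation}\label{eq:psi}
c(x,Ty)-c(y,Ty)=\sum_{i=1}^n\int_{y_i}^{x_i}c_i'(s-a_iy_i-b_i)\,ds\;\geqslant\;\psi(x)-\psi(y).
\end{equation}
Indeed, $c_i'$ is nondecreasing, and its arguments in the two integrands differ by $a_i(s-y_i)$, which has the sign of $x_i-y_i$. If every $c_i$ is strictly convex, the inequality is strict for $x\neq y$.

Suppose that $\gamma\in\Pi(\mu,T_\#\mu)$ has smaller cost than $\gamma_T$, or the same finite cost. As $T$ is invertible, $\gamma$ is the law of $(X,TY)$, where $X$ and $Y$ both have law $\mu$. The variable $\Delta:=c(X,TY)-c(Y,TY)$ has integrable positive part, and $\E\Delta=C(\gamma)-C(\gamma_T)\leqslant0$. Let $\psi_N:=\max(-N,\min(\psi,N))$. Then $\psi_N(X)-\psi_N(Y)$ has mean zero, and it is at most $\Delta^+$ by \eqref{eq:psi}. Fatou's lemma and \eqref{eq:psi} give
\[
0\leqslant\E[\psi(X)-\psi(Y)]\leqslant\E\Delta\leqslant0 .
\]
So $C(\gamma)=C(\gamma_T)$, which proves that $T$ is optimal. Moreover, equality holds in \eqref{eq:psi} at $(X,Y)$ almost surely. In the strictly convex case this forces $X=Y$, that is, $\gamma=\gamma_T$.

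\medskip\noindent
\textbf{Step 4: Cross-Coupling.}\\
Apply \eqref{eq:key} with $L=\bar A$. The Hessian is diagonal by Step~2, so
\[
(c_i^\delta)''(s)\,\bar A_{ij}=(c_j^\delta)''(t)\,\bar A_{ij},\qquad s,t\in\R .
\]
Since $\bar A_{ij}\neq0$, the functions $c_i^\delta$ and $c_j^\delta$ are polynomials of degree at most two with the same nonnegative second derivative. The coefficients of such a polynomial depend linearly on its values at $-1,0,1$. The same conclusion therefore holds for the pointwise limits $c_i$ and $c_j$.
\end{proof}

\begin{remark}[Recovering the Original Statement]\label{rem:compare}
In \cite[Theorem~5.4]{LZ}, the measure $\mu$ has a density that is positive on a nonempty open set, and this set lies in $\supp\mu$. For each $(A,b)$ in a parameter set $\mathcal{P}$, that theorem also assumes an integrable lower bound $c(x,y)\geqslant u(x)+v(y)$ and an optimal cost below $+\infty$. Every plan then has a defined cost, and every optimal map has finite cost. So the matrices $A$ and $\bar A$ there are admissible, and both provisos in (ii) hold on $\mathcal{P}$.

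For pairs outside $\mathcal{P}$ the provisos are implicit in~\cite{LZ}, and they are needed. Optimality has no meaning for a map whose cost is undefined. For uniqueness, take $h(t)=t^2$ and the standard Cauchy law. The optimal map $x\mapsto2x$ has infinite cost, so $x\mapsto-2x$ is optimal too.
\end{remark}

\begin{remark}[Singularities of the Cost]
The proof in~\cite{LZ} uses that a continuous function which is $C^2$ outside a finite set is locally Lipschitz. For $n=1$, it also uses that such a function is convex if its second derivative is nonnegative outside that set. The functions $|t|^{1/2}$ and $-|t|$ show that these two inferences need further argument. Neither occurs above, because \eqref{eq:key} holds at every point.
\end{remark}

\begin{remark}[Origin of the Ingredients]
Condition \eqref{eq:key} for $h$ itself at its smooth points, the comparison of matrix entries in Steps~2 and~4, and the function $\psi$ all appear in~\cite{LZ}. Taylor expansion of the two-point monotonicity inequality is familiar from McCann, Pass and Warren~\cite{MPW}. The truncation in Step~3 is the device used by Simons~\cite{S} and by Schachermayer and Teichmann~\cite{ST}. The new element is the route to \eqref{eq:key} through the mollified inequality \eqref{eq:cycle}.
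\end{remark}

\section{Metrics and marginal problems for finite mixtures}

For completeness, we prove the two results of~\cite{LZ} that pass from components to mixtures. The arguments are condensed from~\cite{DD,DEN,LZ,M}, and we claim no novelty for them.

Let $\cA$ be a set of probability measures on a measurable space $\Omega$, and let $\cM(\cA)$ be the set of its finite mixtures. Assume \emph{identifiability}: each $\nu\in\cM(\cA)$ equals $\sum_\alpha\lambda_\nu(\alpha)\,\alpha$ for exactly one finitely supported probability $\lambda_\nu$ on $\cA$. The couplings of finitely many such probabilities form a compact polytope.

\begin{proposition}[Mixture metric {\cite[Theorem~3.9]{LZ}}]
Let $W$ be a metric on $\cA$. Let $\varphi$ be an increasing bijection of $[0,\infty)$ such that $F(s,t):=\varphi(\varphi^{-1}(s)+\varphi^{-1}(t))$ is concave, and write $\|Z\|_\varphi:=\varphi^{-1}(\E\varphi(Z))$. Then
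\[
W_{\cA,\varphi}(\nu_0,\nu_1):=\min\bigl\{\|W(\alpha_0,\alpha_1)\|_\varphi:\ \alpha_0\sim\lambda_{\nu_0},\ \alpha_1\sim\lambda_{\nu_1}\bigr\}
\]
is a metric on $\cM(\cA)$.
\end{proposition}

\begin{proof}
This quantity is symmetric, and it vanishes exactly when $\lambda_{\nu_0}=\lambda_{\nu_1}$. For $Z,Z'\geqslant0$ with finitely many values, Jensen's inequality for $F(\varphi(Z),\varphi(Z'))$ gives $\|Z+Z'\|_\varphi\leqslant\|Z\|_\varphi+\|Z'\|_\varphi$. Given $\nu_0,\nu_1,\nu_2$, draw $\alpha_1\sim\lambda_{\nu_1}$. Then draw $\alpha_0$ and $\alpha_2$ conditionally on $\alpha_1$, so that $(\alpha_0,\alpha_1)$ and $(\alpha_1,\alpha_2)$ are optimal couplings. Applying the monotone functional $\|\cdot\|_\varphi$ to $W(\alpha_0,\alpha_2)\leqslant W(\alpha_0,\alpha_1)+W(\alpha_1,\alpha_2)$ gives the triangle inequality.
\end{proof}

A \emph{mixture plan} on $\Omega^K$ is a finite convex combination of plans whose marginals all belong to $\cA$.

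\begin{proposition}[Reduction to a discrete problem]
Let $c:\Omega^K\to[0,\infty)$ be measurable, and put $C_\alpha:=\inf_{\gamma\in\Pi(\alpha)}C(\gamma)$ for $\alpha\in\cA^K$. For $\nu_1,\dots,\nu_K\in\cM(\cA)$, the infimum of $C$ over the mixture plans in $\Pi(\nu_1,\dots,\nu_K)$ equals
\[
\inf_{w\in\Pi(\lambda_{\nu_1},\dots,\lambda_{\nu_K})}\ \sum_{\alpha:\,w_\alpha>0}w_\alpha C_\alpha .
\]
If this value is finite, the minimizers are exactly the plans $\sum_{w_\alpha>0}w_\alpha\gamma_\alpha$ in which $w$ and every $\gamma_\alpha\in\Pi(\alpha)$ are optimal.
\end{proposition}

\begin{proof}
Grouping the terms with the same marginals, write a mixture plan as $\sum w_\alpha\gamma_\alpha$ with $\gamma_\alpha\in\Pi(\alpha)$. Its $k$th marginal is $\sum w_\alpha\alpha_k$. By identifiability, this equals $\nu_k$ exactly when the $k$th marginal of $w$ is $\lambda_{\nu_k}$. The constraints thus involve only $w$, while the cost is $\sum w_\alpha C(\gamma_\alpha)$. Minimize first over each $\gamma_\alpha$ and then over $w$.
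\end{proof}

Taking for $c$ the two-marginal cost or the barycentric cost of~\cite{LZ} gives the identities and the form of the minimizers in \cite[Theorems~4.1 and~4.6]{LZ}. We do not revisit the additional assertions there on sparsity and barycenters.

\section{Conclusion}

The characterization of translation-invariant costs with affine optimal maps follows from an exchange argument and elementary calculus. The hypothesis on all translations allows the cost to be mollified, and separability, convexity and quadratic behavior all pass to pointwise limits. Smoothness of the original cost is needed only for the conclusion that its summands are smooth.

\end{document}
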